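\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{^\mathsf{T}}

\title{\LARGE \bf
Rounding Generalized Packing Integer Programs:\\ A Short Proof and a Missing Hypothesis
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Dietary planning with perishable ingredients leads to packing problems with extra constraints $Ax\leq By$, for which Hespanhol and Aswani stated a randomized and a deterministic approximation guarantee. This paper analyzes both rounding algorithms at once, using one multilinear polynomial and one convexity inequality. The guarantees cannot be proved exactly as printed: their original proof tacitly requires that $B$ have no zero entries, and we show that with no condition on $B$ the randomized guarantee is false and the deterministic one implies P\,=\,NP. We prove a bound for all instances, and it gives the full stated ratio under fewer assumptions than the original proof uses. It also shows that logarithmically many positive entries per row of $B$ suffice, which is optimal up to a constant factor.
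\end{abstract}

\section{Introduction}

In an ordinary packing problem the capacities are given. In meal planning some of them must be bought: the ingredients $y$ that a family purchases determine the recipes $x$ it can cook. Hespanhol and Aswani \cite{ha} modeled this by the generalized packing integer program (GPIP). It has $m$ variables $x$, $k$ variables $y$, and $N$ constraints of the forms $Ax\leq By$, $Ux\leq u$, and $Vy\leq v$. Their main result \cite[Theorems 1 and 2]{ha} is that rounding a scaled solution $(x',y')$ of the linear programming (LP) relaxation, randomly or deterministically, gives an $O(R)$-approximation, where
\begin{equation}
R = m/k + N^{1/b}
\end{equation}
and $b$ is the smallest positive entry of $B,u,v$.

\subsection{Assumptions Behind the Guarantee}

The proof in \cite{ha} uses three assumptions that do not appear in the statements of its theorems:
\begin{enumerate}
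\item[(A1)] $K_5=\max_j(1-y'_j)$ is a constant less than one;
\item[(A2)] $\rho=\max_i\|A_i\|_1/(B_i)_{\min}$ is a constant, where $(B_i)_{\min}$ is the smallest positive entry in row $i$ of $B$;
\item[(A3)] every entry of $B$ is positive.
\end{enumerate}
The first two are declared during the proof. The third is tacit: inequality (20) of \cite{ha} bounds a product by $K_5^k$, although the product has only one factor per positive entry of $B_i$.

This omission matters. Theorem \ref{thm:lower} shows that even under (A1) and (A2), the randomized guarantee is false, and the deterministic guarantee is false unless P\,=\,NP. We therefore do not prove the unqualified statement. We prove an explicit bound for every instance (Theorems \ref{thm:rand} and \ref{thm:det}), which gives the full ratio $O(R)$ under (A1) and (A3) alone. Moreover, (A3) can be replaced by a logarithmic number of positive entries in each row. Since (A1) is restrictive, we add an independent greedy argument (Theorem \ref{thm:greedy}) that gives the better ratio $O(N)$ under (A2) and (A3) alone.

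\subsection{Rounding Methods for Integer Packing}

Scaling and randomly rounding an LP solution is due to Raghavan and Thompson \cite{rt}. Raghavan \cite{rag} derandomized it with pessimistic estimators that are sums of Chernoff--Hoeffding exponential moments \cite{hoef}, and Srinivasan \cite{sri} sharpened the analysis with the FKG correlation inequality. Later work on packing uses rounding with alterations \cite{bkns,cqt}. These papers do not treat the constraints $Ax\leq By$, and we know of no other proof or correction of the result in \cite{ha}.

The argument in \cite{ha} follows \cite{sri}. It combines the Chernoff--Hoeffding, FKG, and Chebyshev inequalities, and then verifies, by induction over the rows, an estimator built from eleven families of truncated functions. We return to Raghavan's additive estimator, and we keep from \cite{ha} the two algorithms and the idea of separating the cases $B_i\T y=0$ and $B_i\T y>0$. Our contribution is to assign one multilinear term to each case. No correlation inequality, truncation, or induction over the rows is then needed, and the polynomial that bounds the failure probability is already a pessimistic estimator.

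\subsection{Outline}

Section \ref{sec:gpip} defines GPIP and records the inequality we use. Section \ref{sec:rand} constructs the polynomial and analyzes the randomized algorithm, and Section \ref{sec:det} deduces the deterministic guarantee. The main proof ends with Theorem \ref{thm:det}. After it come the greedy argument and, in Section \ref{sec:lower}, the counterexamples.

\section{Generalized Packing Problems}
\label{sec:gpip}

We write $[r]=\{1,\ldots,r\}$, $A_i$ for row $i$ of $A$, $\mathbf{e}_j$ for a unit vector, and $(\cdot)_{\min}$ for the smallest positive entry.

\subsection{Generalized Packing Integer Program (GPIP)}

The data are rational. The matrices $A,B,U,V$ have entries in $[0,1]$ and have $n,n,d_1,d_2\geq 1$ rows, respectively. The entries of $u,v$ are at least one, and $c_1,c_2\geq 0$ satisfy $\|c_1\|_\infty=\|c_2\|_\infty=1$. The problem is
\begin{equation}
\label{eqn:gpip}
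\begin{aligned}
\max\ &c_1\T x + c_2\T y\\
\text{s.t. } & Ax\leq By,\ Ux \leq u,\ Vy\leq v\\
&x\in\{0,1\}^m,\ y\in\{0,1\}^k.
\end{aligned}
\end{equation}
The variables are binary, as they are throughout the analysis in \cite{ha}. (Bounded integer variables can be split into binary copies, which $m$ and $k$ then count.) We assume $B\neq 0$, since otherwise (\ref{eqn:gpip}) is an ordinary packing problem. Thus $b=(B)_{\min}\leq 1$ and $N=n+d_1+d_2\geq 3$.

Let $(\hat x,\hat y)\in[0,1]^{m+k}$ be optimal for the LP relaxation, and let $z^*$ be its value. All our guarantees are relative to $z^*$, and hence also hold relative to the integer optimum. If $c_{2,j}=1$, then $(0,\mathbf{e}_j)$ is feasible and has value one; we call it the \emph{trivial solution}.

\subsection{Multilinear Bounds for Exponentials}

For $t>0$ and $r\in[0,1]$, convexity of the exponential gives
\begin{equation}
\label{eqn:conv}
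t^r\leq 1+(t-1)r\leq e^{(t-1)r}.
\end{equation}
For vectors $a,w$ with entries in $[0,1]$, define
\begin{equation}
\textstyle\pi_t(a,w)=\prod_j\big(1+(t-1)a_jw_j\big).
\end{equation}
This function is multilinear in $w$, meaning affine in each coordinate. Multiplying (\ref{eqn:conv}) over $j$ yields
\begin{equation}
\label{eqn:pi}
t^{a\T w}\leq\pi_t(a,w)\leq e^{(t-1)a\T w}.
\end{equation}

\section{Randomized Algorithm for GPIP}
\label{sec:rand}

This section analyzes Algorithm \ref{alg:rand}. Let $\mathcal S$ be the collection of distinct row supports $\{j: B_{ij}>0\}$, and put
\begin{equation}
\textstyle\theta(y)=\sum_{S\in\mathcal S}\prod_{j\in S}(1-y_j).
\end{equation}
Choose an integer $\gamma$, and then an integer $\alpha$, such that
\begin{equation}
\label{eqn:par}
\begin{aligned}
\gamma&\geq e(10d_2)^{1/(v)_{\min}},\\
\alpha&\geq\max\big\{10m\,\theta(\hat y/\gamma),\ 40n\gamma/b,\ e(10d_1)^{1/(u)_{\min}}\big\},
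\end{aligned}
\end{equation}
with each at most twice its lower bound. Set $x'=\hat x/\alpha$ and $y'=\hat y/\gamma$, and let $\tau=z^*/(4\alpha)$ be the target value. If $\tau<1$, then the trivial solution meets the target, and both algorithms return it without rounding. So we assume $\tau\geq1$.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require Scaled LP solution $w=(x',y')$
\State independently for each $j$, replace $w_j$ by $1$ with probability $w_j$, and by $0$ otherwise
\State \Return $w$
\end{algorithmic}
\caption{Randomized Rounding \cite{ha}\label{alg:rand}}
\end{algorithm}

Let $L$ be the set of binary points that are infeasible or have value below $\tau$. The analysis rests on the polynomial
\begin{equation}
\label{eqn:phi}
\begin{aligned}
\Phi(x,y)={}&\textstyle\theta(y)\sum_{j=1}^m x_j\\
&\textstyle+\frac{2}{b}\sum_{i=1}^n\big(\pi_2(A_i,x)-1\big)\,\pi_{1/2}(B_i,y)\\
&\textstyle+\sum_{i=1}^{d_1}\alpha^{-u_i}\pi_\alpha(U_i,x)\\
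&\textstyle+\sum_{i=1}^{d_2}\gamma^{-v_i}\pi_\gamma(V_i,y)\\
&+2^\tau\,\pi_{1/2}(c_1,x)\,\pi_{1/2}(c_2,y).
\end{aligned}
\end{equation}
Every summand is multilinear and nonnegative on $[0,1]^{m+k}$.

\subsection{Bounds for Single Events}

The left side of (\ref{eqn:pi}) shows that $\Phi$ detects every kind of failure.

\begin{proposition}
\label{prop:single}
If $(x,y)\in L$, then $\Phi(x,y)\geq1$.
\end{proposition}

\begin{proof}
If $A_i\T x>B_i\T y=0$, then $x\neq0$ and $\theta(y)\geq1$, so the first line of (\ref{eqn:phi}) is at least one. If $A_i\T x>B_i\T y>0$, then $B_i\T y\geq b$, and the second line is at least
\begin{equation}
\textstyle\frac2b\big(2^{B_i\T y}-1\big)2^{-B_i\T y}\geq\frac2b\big(1-2^{-b}\big)\geq1,
\end{equation}
because $2^{-b}\leq1-b/2$ by (\ref{eqn:conv}). Finally, the summands in the last three lines are at least $\alpha^{U_i\T x-u_i}$, $\gamma^{V_i\T y-v_i}$, and $2^{\tau-c_1\T x-c_2\T y}$. One of these exceeds one if a packing constraint is violated or the value is below $\tau$.
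\end{proof}

\subsection{Bound for the Union of Events}

The right side of (\ref{eqn:pi}) shows that $\Phi$ is small at the scaled LP solution.

\begin{proposition}
\label{prop:union}
We have $\Phi(x',y')\leq7/10$.
\end{proposition}

\begin{proof}
We bound the lines of (\ref{eqn:phi}) using (\ref{eqn:par}). The first is at most $m\theta(y')/\alpha\leq1/10$.

For the second, fix $i$ and put $s=B_i\T y'/2$ and $r=2\gamma/\alpha\leq1$. The constraint $A_i\T\hat x\leq B_i\T\hat y$ says that $A_i\T x'\leq rs$. By (\ref{eqn:pi}), and by (\ref{eqn:conv}) with $t=e^s$,
\begin{multline}
\big(\pi_2(A_i,x')-1\big)\pi_{1/2}(B_i,y')\leq(e^{rs}-1)e^{-s}\\
\leq r(e^s-1)e^{-s}\leq r.
\end{multline}
So the second line is at most $4n\gamma/(b\alpha)\leq1/10$.

Since $(\alpha-1)U_i\T x'\leq u_i$, each summand of the third line is at most $(e/\alpha)^{u_i}\leq1/(10d_1)$. That line is at most $1/10$, and so is the fourth by the same argument with $\gamma,V,v$.

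Lastly, $\alpha\geq\gamma$ gives $c_1\T x'+c_2\T y'\geq z^*/\alpha=4\tau$. Hence the fifth line is at most $(2/e^2)^\tau\leq 2/e^2<3/10$.
\end{proof}

It remains to compare $\alpha$ with $R$. Put $\eta=\min_jy'_j=1-K_5$, so that (A1) says $\eta$ is a positive constant.

\begin{proposition}
\label{prop:size}
Suppose $\eta>0$, and that either (A3) holds or every row of $B$ has at least $\ln(nk)/\eta$ positive entries. Then $\alpha\leq80R/\eta$.
\end{proposition}

\begin{proof}
In the first case $\mathcal S=\{[k]\}$, and so $\theta(y')\leq e^{-\eta k}\leq1/(\eta k)$. In the second, $\theta(y')\leq ne^{-\ln(nk)}=1/k$. Also $\gamma\leq1/\eta$ because $\hat y_j\leq1$, and $n/b\leq Ne^{1/b-1}\leq N^{1/b}$. The three terms of the maximum in (\ref{eqn:par}) are therefore at most $10m/(\eta k)$, $40N^{1/b}/\eta$, and $10eN$. Each of these is at most $40R/\eta$.
\end{proof}

\begin{theorem}
\label{thm:rand}
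With probability at least $3/10$, Algorithm \ref{alg:rand} returns a feasible solution of value at least $z^*/(4\alpha)$. Under (A1) and either condition on $B$ in Proposition \ref{prop:size}, this is an $O(m/k+(n+d_1+d_2)^{1/([B,u,v])_{\min}})$-approximation.
\end{theorem}

\begin{proof}
Let $W$ be a vector of independent Bernoulli variables with any mean $w\in[0,1]^{m+k}$. Proposition \ref{prop:single}, nonnegativity, and multilinearity give
\begin{equation}
\label{eqn:markov}
\mathbb P(W\in L)\leq\mathbb E\,\Phi(W)=\Phi(w).
\end{equation}
Take $w=(x',y')$ and apply Propositions \ref{prop:union} and \ref{prop:size}.
\end{proof}

\section{Deterministic Algorithms for GPIP}
\label{sec:det}

Algorithm \ref{alg:det} is the deterministic rounding rule of \cite{ha}. We run it with $\Phi$ in place of the estimator proposed there, about which we make no claim.

\begin{definition}[Pessimistic Estimator \cite{rag}]
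Fix the coordinates of a Bernoulli mean vector to $0$ or $1$, one at a time. A nonnegative function of the current vector is a pessimistic estimator for $L$ if it starts below one, if each step has a choice that does not increase it, and if it is always an upper bound on the conditional probability of $L$.
\end{definition}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require Scaled LP solution $w=(x',y')$
\For{$j=1,\ldots,m+k$}
\State $w_j\gets1$
\State \textbf{if} $\Phi(w)\geq1$ \textbf{then} $w_j\gets0$
\EndFor
\State \Return $w$
\end{algorithmic}
\caption{Deterministic Rounding \cite{ha} with Estimator $\Phi$\label{alg:det}}
\end{algorithm}

\subsection{A Pessimistic Estimator for GPIP}

\begin{theorem}
\label{thm:det}
The polynomial $\Phi$ is a pessimistic estimator for $L$, and Algorithm \ref{alg:det} finds a feasible solution of value at least $z^*/(4\alpha)$ in polynomial time. Under (A1) and either condition on $B$ in Proposition \ref{prop:size}, it is an $O(m/k+(n+d_1+d_2)^{1/([B,u,v])_{\min}})$-approximation.
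\end{theorem}

\begin{proof}
The three required properties are Proposition \ref{prop:union}, the fact that an affine function on $[0,1]$ is smallest at an endpoint, and (\ref{eqn:markov}). In particular, if $\Phi(w)<1$ and setting $w_j=1$ makes $\Phi\geq1$, then setting $w_j=0$ keeps $\Phi<1$. The output is thus a binary point with $\Phi<1$, and it lies outside $L$ by Proposition \ref{prop:single}. Proposition \ref{prop:size} gives the ratio.

To work in rational arithmetic, omit the summands with $u_i\geq m$ or $v_i\geq k$, whose constraints cannot be violated. The remaining coefficients $\alpha^{-u_i},\gamma^{-v_i},2^\tau$ have exponents of magnitude at most $m+k$, so they can be rounded up, by a factor of at most $1.1$, to rationals of polynomial length. This preserves multilinearity, Proposition \ref{prop:single}, and $\Phi(x',y')<1$.
\end{proof}

\subsection{A Greedy Algorithm for Positive $B$}

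Under (A2) and (A3), neither (A1) nor an LP solver is needed. We apply Dantzig's knapsack rule \cite{dan} to a surrogate constraint in the sense of Glover \cite{glo}.

Given $M\geq0$, $r>0$, and profits $c_j\in[0,1]$, assign item $j$ the weight $p_j=\sum_iM_{ij}/r_i$. Sort the items by decreasing $c_j/p_j$, with weight zero first. Let $g=g(M,r,c)$ indicate the longest prefix of total weight at most one, so that $Mg\leq r$. For every $\xi$ with entries in $[0,1]$ and every $D\geq\max\{1,p\T\xi\}$,
\begin{equation}
\label{eqn:greedy}
c\T\xi\leq D(c\T g+1).
\end{equation}
Indeed, $\xi/D$ is feasible for the fractional knapsack of capacity one, whose optimum consists of $g$ and part of at most one more item.

\begin{theorem}
\label{thm:greedy}
Assume (A3), and let $\lambda=\min\{\rho,2d_2/b\}$. Three uses of the greedy rule give a $2(n\lambda+d_1+d_2)$-approximation. This ratio is $O(N)$ under (A2). If $b\leq1/2$, it is $O(R)$ with neither (A1) nor (A2).
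\end{theorem}

\begin{proof}
Let $\tilde y=g(V,v,c_2)$. Let $\bar y=g(V,v,\mathbf 1)$, replaced by $\mathbf e_1$ if it is zero. Applying (\ref{eqn:greedy}) with $\xi=\hat y$ and $D=d_2$ gives
\begin{equation}
c_2\T\hat y\leq d_2(c_2\T\tilde y+1),\qquad\|\hat y\|_1\leq2d_2\|\bar y\|_1.
\end{equation}
Now $A_i\T\hat x\leq\min\{\|A_i\|_1,\|\hat y\|_1\}$, while (A3) gives $B_i\T\bar y\geq(B_i)_{\min}\|\bar y\|_1>0$. Hence $A\hat x\leq\lambda B\bar y$. Let $\bar x$ be the greedy solution of $Ax\leq B\bar y$, $Ux\leq u$ with profits $c_1$. By (\ref{eqn:greedy}),
\begin{equation}
c_1\T\hat x\leq(n\lambda+d_1)(c_1\T\bar x+1).
\end{equation}
The points $(\bar x,\bar y)$, $(0,\tilde y)$, and the trivial solution are feasible. The best has value $z\geq1$, and so $z^*\leq2(n\lambda+d_1+d_2)z$.

If $b\leq1/2$, then $N^{1/b-2}\geq e^{1/b-2}\geq1/b-1\geq1/(2b)$. Therefore $n\lambda\leq N^2/b\leq2N^{1/b}$.
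\end{proof}

\section{Lower Bounds for GPIP}
\label{sec:lower}

This section shows that some condition on $B$ is unavoidable. Let $\mathcal F$ be a family of $n$ nonempty subsets of $[h]$, and let $q$ be an integer with $h/2\leq q\leq h$. Take $m=k=(n+h)^2$, and consider the GPIP
\begin{equation}
\label{eqn:hard}
\begin{aligned}
\max\ &\textstyle\sum_{j=1}^mx_j+\frac1q\sum_{j=1}^hy_j+y_k\\
\text{s.t. }&\textstyle\frac1{2m}\sum_{j=1}^mx_j\leq\sum_{j\in S}y_j,\quad\text{for }S\in\mathcal F\\
&\textstyle\frac1m\sum_{j=1}^mx_j\leq1,\quad\frac1q\sum_{j=1}^hy_j\leq1,\quad y_k\leq1.
\end{aligned}
\end{equation}
Here $d_1=1$, $d_2=2$, and $b=1$, so $R=n+4=O(\sqrt m)$.

The LP value is $m+2$. It is attained by $\hat x=\mathbf 1$, with $\hat y_j=q/h$ for $j\leq h$ and $\hat y_j=1$ otherwise. Since $\gamma=O(1)$, $\eta\geq1/(2\gamma)$, and $\rho=1/2$, both (A1) and (A2) hold with absolute constants.

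If some set of at most $q$ elements of $[h]$ meets every member of $\mathcal F$, then its indicator $y$ and $x=\mathbf 1$ form a feasible solution of value at least $m$. Otherwise every feasible integer solution has $x=0$, and so has value at most $2$. This is true whether the variables are binary or range over $\mathbb Z_+$.

\begin{theorem}
\label{thm:lower}
(i) Unless P\,=\,NP, no deterministic polynomial-time algorithm is an $O(R)$-approximation for GPIP, even under (A1) and (A2).

(ii) There are arbitrarily large instances with $R=O(\sqrt m)$ and integrality gap at least $m/2$ that satisfy (A1) and (A2) and have $\Omega(\ln(nk))$ positive entries in every row of $B$.

(iii) There are arbitrarily large instances with $R=O(\sqrt m)$ and integer optimum at least $m$ on which every feasible output of Algorithm \ref{alg:rand} has value at most $2$, for all $\alpha,\gamma$ and every optimal LP solution.
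\end{theorem}

\begin{proof}
For (i), let $\mathcal F$ be the edge set of a graph on $[h]$. Deciding whether there is a vertex cover of size at most $q$ is NP-complete \cite{karp}. We may require $q\geq h/2$: to a graph with $h_0$ vertices, add $h_0$ disjoint triangles and raise the budget by $2h_0$. For large $m$, an $O(R)$-approximation has ratio below $m/2$. It then returns a value above $2$ exactly when the cover exists.

For (ii), let $h=2q$ and let $\mathcal F$ consist of all $q$-element subsets of $[h]$. Every set of at most $q$ elements misses one of them, so the integer optimum is at most $2$. Each row of $B$ has $q$ positive entries, and $n\leq4^q$ gives $\ln(nk)=O(q)$.

For (iii), extend the instance in (ii) by a variable $y_0$ of zero profit. Add $y_0$ to the right side of each constraint indexed by $\mathcal F$, and to the left side of $\frac1q\sum_{j=1}^hy_j\leq1$. Setting $x=\mathbf 1$, $y_0=1$, and all other $y_j=0$ is feasible and has value $m$. The LP value is still $m+2$, and attaining it forces $\hat y_0=0$. So Algorithm \ref{alg:rand} always sets $y_0=0$, and its feasible outputs are solutions of the instance in (ii).
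\end{proof}

By part (ii), for constant $\eta$, the logarithmic threshold in Proposition \ref{prop:size} is optimal up to a constant factor for guarantees relative to $z^*$.

\section{Conclusion}

One polynomial, which is at least one at every failed rounding and below one at the scaled LP solution, gives both the randomized and the deterministic guarantee for GPIP. It yields the ratio stated in \cite{ha} under a subset of the assumptions used there, while the statement with no condition on $B$ fails. The dietary model of \cite{ha} has at most two positive entries in each row of $B$, as do the hard instances in Theorem \ref{thm:lower}(i). A comparable guarantee for that model would therefore have to use more of its temporal structure.

\end{document}
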